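# THE UNIFORM CONVERGENCE OF THE NADARAYA–WATSON ESTIMATE UNDER SEQUENTIAL DESIGNS AND ARBITRARY NORMS

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Uniform consistency, kernel estimates, sequential designs, martingale inequalities, normed spaces.

## ABSTRACT

We study the Nadaraya–Watson estimate with kernel $K(x)=L(\|x\|)$ on $\mathbb R^d$, where $L$ is nonincreasing, continuous at $0$ and $o(u^{-d})$ at infinity. Each design point may depend on all earlier responses. The regression function is bounded and continuous, the errors are subexponential martingale differences, and small balls of radius $r$ centred in a compact set $A$ have conditional probability at least $ar^d$. We determine exactly which kernels and deterministic bandwidths $h_n$ give uniform convergence on $A$ in all such models. For integrable $K$, the classical conditions $h_n\to0$ and $nh_n^d/\log n\to\infty$ need one supplement: certain Dini sums of $L$ must be $o(nh_n^d)$. Suitable bandwidths exist if and only if $L$ is continuous. We also determine which kernels and bandwidths work for every norm when the data are independent and identically distributed. For $d\le2$ no supplement is needed, while for $d\ge3$ almost the same Dini condition reappears.

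## 1. INTRODUCTION

Given observations $(X_i,Y_i)$ in $\mathbb R^d\times\mathbb R$ with $Y_i=m(X_i)+\xi_i$, the estimate of Nadaraya (1964) and Watson (1964) is

$$m_n(x)=\sum_{i=1}^nY_iK((x-X_i)/h_n)\Big/\sum_{i=1}^nK((x-X_i)/h_n),\tag{1}$$

with $0/0=0$. Devroye (1978a) established its strong uniform consistency for independent identically distributed data. He assumed a lower bound on the probabilities of balls, but no density for $X_1$ and no continuity for $K$. For subexponential errors and radial kernels with finitely many values, his bandwidth conditions were

$$h_n\to0,\qquad nh_n^d/\log n\to\infty.\tag{2}$$

For other radial kernels he required $nh_n^{2d}/\log n\to\infty$.

His proof holds the design fixed and counts the subsets that $\ell_p$ balls cut from it. The first step is unavailable when $X_{i+1}$ depends on $Y_1,\dots,Y_i$, as it does in optimization, bandit experiments and control. The second step is tied to the norm. We ask for which $K$ and $\{h_n\}$ the conclusion

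$$\sup_{x\in A}|m_n(x)-m(x)|\to0\quad a.s.\tag{3}$$

holds for all sequential designs, and for which it holds for all norms.

The later theory for independent data still rests on counting or entropy conditions of Vapnik–Chervonenkis type; see Einmahl and Mason (2005) and Bettinger, Portier and Saumard (2025). Necessary bandwidth conditions go back to Collomb (1979). Kulkarni, Posner and Sandilya (2002) treat arbitrary design sequences, but without feedback from the responses. For martingale errors, Wang and Chan (2014), Qian and Yang (2016) and Domingues et al. (2021) give uniform bounds for kernels of Lipschitz type. These are sufficient conditions only.

Two obstructions are known in other contexts. Half-lines violate the uniform martingale law of large numbers, as bisection shows; see Littlestone (1988) and Rakhlin, Sridharan and Tewari (2015), the latter of whom characterize that law for a fixed class of functions. Also, the translates of a convex body in $\mathbb R^3$ can have infinite Vapnik–Chervonenkis dimension (Naszódi and Taschuk, 2010). Our counterexamples are quantitative developments of these two ideas.

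Under Devroye's assumptions on $m$, on the probabilities of balls and on subexponential errors, we answer both questions by necessary and sufficient conditions. One functional of the kernel governs both answers. The Gaussian and Epanechnikov kernels keep the whole range (2). The moving window fails under feedback for every bandwidth sequence, and some continuous kernels need a larger bandwidth by a power of $n$. Errors with only finitely many moments are not considered.

## 2. MAIN RESULTS

In a *sequential model* the pairs $(X_i,Y_i)$ are adapted to a filtration $\{\mathcal G_i\}$, the function $m$ is bounded and continuous on $\mathbb R^d$, and for some $c_0>0$,

$$E\{e^{\lambda\xi_i}\mid\mathcal G_{i-1},X_i\}\le e^{c_0^2\lambda^2},\qquad|\lambda|\le1/c_0.\tag{4}$$

This is the conditional form of Devroye's "uniformly generalized Gaussian" assumption. The model is *independent* if the pairs are independent and identically distributed and generate the filtration. The set $A$ is compact, $S(x,r)$ is the closed ball with centre $x$ and radius $r$, and $Q=[-1,1]^d$.

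**CONDITION 1.** *$K(x)=L(\|x\|)$, where $\|\cdot\|$ is any norm, $L:[0,\infty)\to[0,1]$ is nonincreasing, $L(0+)=L(0)=1$, and $u^dL(u)\to0$ as $u\to\infty$.*

**CONDITION 2.** *There are $a,b>0$ such that, almost surely, the conditional distribution $\mu_i$ of each $X_i$ given $\mathcal G_{i-1}$ satisfies $\mu_i(S(x,r))\ge ar^d$ for all $x\in A$ and $r\le b$.*

Condition 2 holds on $Q$, for example, if each point is drawn uniformly with some fixed probability and is otherwise chosen by an arbitrary rule.

Since $K$ need not be integrable, we measure the local sample size by

$$N_n=nv(h_n),\qquad v(h)=d\int_0^1L(r/h)r^{d-1}\,dr.\tag{5}$$

Call $\{h_n\}$ *admissible* if $h_n\to0$ and $N_n/\log n\to\infty$. This follows from (2). For integrable $K$ it is equivalent to (2), because $N_n$ is then of the order of $nh_n^d$. Put $g_n(x,h)=\sum_{i\le n}K((x-X_i)/h)$.

**LEMMA 1.** The noiseless part. *Let Conditions 1 and 2 hold and let $\{h_n\}$ be admissible. Then for some $c_1>0$, almost surely $\inf_Ag_n(x,h_n)\ge c_1N_n$ for all large $n$. Moreover, (3) holds if $Y_i$ is replaced by $m(X_i)$ in (1).*

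For $0<\varepsilon\le1/2$ define

$$w_\varepsilon(\eta)=\sup\{L(u):L(u+\eta)<(1-\varepsilon)L(u)\},\qquad D_\varepsilon(y)=\sum_{1\le j\le y}w_\varepsilon(2^{-j}),\tag{6}$$

with $\sup\emptyset=0$. Thus $w_\varepsilon(\eta)$ is the greatest height from which $L$ loses more than a fraction $\varepsilon$ within distance $\eta$. It is nondecreasing in $\eta$. It is also at most $\omega(\eta)/\varepsilon$, where $\omega$ is the modulus of continuity of $L$.

The next inequality replaces the counting argument. It assumes nothing about the design.

**LEMMA 2.** *Assume Condition 1 and (4) with $c_0=1$. Let $0<\varepsilon\le1/2$ and $0<\alpha<1$. With probability at least $1-\alpha$, for all $n\ge1$, $x\in A$ and $0<h\le1$,*

$$\Big|\sum_{i=1}^n\xi_iK((x-X_i)/h)\Big|\le7\varepsilon g_n(x,h)+\frac C\varepsilon\Big(\log\frac2{\alpha h}+D_\varepsilon(n)\Big),\tag{7}$$

*where $C$ depends only on $A$, $L$ and the norm.*

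Our main theorem shows that the last term is unavoidable.

**THEOREM 1.** *Under Condition 1, the following are equivalent for any sequence of positive numbers $h_n$.*

*(a) For every compact $A$, (3) holds in every sequential model satisfying Condition 2.*

*(b) In every sequential model satisfying Condition 2 with $A=Q$, the Lebesgue essential supremum of $|m_n-m|$ on $Q$ tends to $0$ in probability.*

*(c) The sequence $\{h_n\}$ is admissible and*

$$D_\varepsilon(n)/N_n\to0\quad\text{for every }\varepsilon\in(0,1/2].\tag{8}$$

Independence does not remove the difficulty if the norm is arbitrary. Give the set of norms on $\mathbb R^d$ the topology of uniform convergence on $Q$. It is a Baire space.

**THEOREM 2.** *Let $L$ be as in Condition 1 and let $\{h_n\}$ be admissible. Consider independent models satisfying Condition 2.*

*(a) If $d\le2$, or if the norm is an $\ell_p$ norm with $p$ an integer or $\infty$, then (3) holds.*

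*(b) For every $d$ and every norm, (3) holds provided that*

$$\lim_{c\downarrow0}\ \limsup_{n\to\infty}D_\varepsilon(cn)/N_n=0\quad\text{for every }\varepsilon\in(0,1/2].\tag{9}$$

*(c) Let $d\ge3$ and let (9) fail. Then for every norm outside a meagre set, depending on $L$ and $\{h_n\}$, there is a model in which $\operatorname{ess\,sup}_Q|m_n-m|$ does not tend to $0$ in probability. In this model $X_1$ has a density bounded away from $0$ on $Q$, and $Y_1$ is a fair sign independent of $X_1$.*

Part (a) needs little beyond Devroye's argument. It is included to show that the restriction $d\ge3$ is sharp.

**COROLLARY.** *Assume Conditions 1 and 2. Consider either all sequential models with a fixed norm or, if $d\ge3$, all independent models with all norms. In either setting:*

*(i) some bandwidth sequence gives (3) throughout if and only if $L$ is continuous;*

*(ii) every admissible sequence does so if and only if $D_\varepsilon(n)=O(\log n)$ for each $\varepsilon$.*

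The condition in (ii) holds whenever $\omega(\eta)=O(1/\log(1/\eta))$, and hence for every Hölder continuous $L$.

For an intermediate example, take $0<\beta<1$ and

$$L(u)=(1-\log(1-u))^{-\beta}\quad(u<1),\qquad L(u)=0\quad(u\ge1).$$

For $\eta\le1/4$ we have $w_\varepsilon(\eta)\ge L(1-\eta)$ and $\omega(\eta)\le L(1-2\sqrt\eta)+\beta\sqrt\eta$. So $D_\varepsilon(n)$ has the order $n^{1-\beta}$. Condition (8) becomes $n^\beta h_n^d\to\infty$, and (9) becomes $\liminf n^\beta h_n^d>0$. For $\beta=1/2$, the exponent $2d$ in Devroye's second condition is therefore necessary in both of our settings.

The need for continuity is not caused by radial symmetry.

**THEOREM 3.** *Let $K:\mathbb R^d\to[0,1]$ be any Borel function that is not almost everywhere equal to a uniformly continuous function. Then statement (b) of Theorem 1 fails for every sequence of positive numbers $h_n$.*

Finally, a local bandwidth makes Condition 2 unnecessary. Let $H_n(x)$ be the smallest $h\in\{1,1/2,1/4,\dots\}$ with $g_n(x,h)\ge1/h$, or $1$ if there is none. Let $A^*$ be the random set of cluster points of the sequence $\{X_i\}$ that lie in $A$.

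**THEOREM 4.** *Assume Condition 1, that $L$ has bounded support, and that $D_\varepsilon(\infty)<\infty$ for each $\varepsilon$. Replace $h_n$ in (1) by $H_n(x)$. Then $\sup_{A^*}|m_n-m|\to0$ almost surely in every sequential model.*

*Note 1.* If $L$ is Hölder continuous, then $D_\varepsilon(\infty)=O(\log(1/\varepsilon))$. Under the conditions of Lemma 1, take $\alpha=n^{-2}$ and $\varepsilon=(\log n/N_n)^{1/2}$ in (7). The noise then contributes $O((\log n/N_n)^{1/2})$ to the uniform error almost surely, which is the classical rate.

*Note 2.* The uniform consistency of nearest neighbour estimates (Devroye, 1978b) is also lost under feedback. There is a sequential model satisfying Condition 2 on $Q$, with $m=0$, in which the following holds almost surely for all large $n$: on some open subset of $Q$, the $k$-nearest neighbour estimate equals $1$ for every $k\le n/5$.

## 3. PROOFS

We write $C$ and $c$ for positive constants that may change between occurrences. In the upper bounds we rescale so that $c_0=1$. Under Condition 1, fix $u^*>0$ with $L(u^*)>1/2$, and put

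$$r_t=\sup\{u:L(u)>t\},\qquad0<t<1.$$

Then $r_t\le Ct^{-1/d}$. The set $B_t=\{y:K((x-y)/h)>t\}$ is an open or closed ball with centre $x$ and radius $hr_t$, and

$$K((x-y)/h)=\int_0^1I_{B_t}(y)\,dt,\qquad v(h)=\int_0^1\min(hr_t,1)^d\,dt.\tag{10}$$

Let $U$ be uniform on $Q$. By (10),

$$EK((x-U)/h)\le Cv(h),\qquad E\{K((x-X_i)/h)\mid\mathcal G_{i-1}\}\ge cv(h),\tag{11}$$

the second inequality holding for $x\in A$ under Condition 2. Also $v(h/2)\ge2^{-d}v(h)$, and $ch^d\le v(h)\le Ch^{d/2}$ for $h\le1$. Thus admissible bandwidths satisfy

$$\log(1/h_n)=O(\log n),\qquad nL(r/h_n)=o(N_n)\quad\text{for each }r>0.\tag{12}$$

*Proof of Lemma 1.* Write $h=h_n$. Since $L(u+u^*/2)\ge L(\max(2u,u^*))\ge L(2u)/2$, we have

$$g_n(x,h)\ge g_n(x',h/2)/2\quad\text{whenever }\|x-x'\|\le u^*h/2.$$

For $x'\in A$, successive conditioning, (11) and the inequality $e^{-z}\le1-z/2$ on $[0,1]$ give $Ee^{-g_n(x',h/2)}\le e^{-cN_n}$. Hence $g_n(x',h/2)\le cN_n/2$ with probability at most $e^{-cN_n/2}$. A $(u^*h/2)$-net of $A$ needs at most $Ch^{-d}$ points. The first assertion now follows from (12) and the Borel–Cantelli lemma.

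As in Devroye (1978a), the noiseless error is then eventually at most

$$\sup_{x\in A,\ \|y-x\|\le r}|m(y)-m(x)|+2\sup|m|\,\frac{nL(r/h_n)}{c_1N_n}.$$

Let $n\to\infty$ and then $r\to0$. Q.E.D.

*Proof of Lemma 2.* Let $\nu_n(B)$ count the $i\le n$ with $X_i\in B$. For a fixed Borel set $B$, the sequences

$$\exp\sum_{i\le n}(\pm\varepsilon\xi_i-\varepsilon^2)I_B(X_i),\qquad\exp\sum_{i\le n}(|\xi_i|-2)I_B(X_i)$$

are supermartingales, by (4) and $2e\le e^2$. By Ville's inequality, a nonnegative supermartingale started at $1$ ever exceeds $e^H$ with probability at most $e^{-H}$. So each of the bounds

$$\Big|\sum_{i\le n}\xi_iI_B(X_i)\Big|\le\varepsilon\nu_n(B)+H/\varepsilon,\qquad\sum_{i\le n}|\xi_i|I_B(X_i)\le2\nu_n(B)+H\tag{13}$$

holds for all $n$, except with probability $2e^{-H}$ and $e^{-H}$ respectively.

For each integer $l\ge1$, put $\theta=2^{-l-2}$ and choose a $\theta$-net of $A$ with at most $C2^{ld}$ points. For $x'$ in the net and an integer $q\ge0$, let

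$$B^-=\{y:\|y-x'\|<(q-1)\theta\},\qquad B^+=S(x',(q+2)\theta).$$

Apply the first bound in (13) to $B^-$ and the second to $B^+\setminus B^-$, with $H=\log(1/\alpha)+C'(l+\log(2+q))$. If $C'$ is large, the exceptional probabilities sum to at most $\alpha/2$. Outside a further event of probability $\alpha/2$,

$$\sum_{i\le n}|\xi_i|\le2n+\log(2/\alpha)\quad\text{for all }n.\tag{14}$$

We work on the event where all these bounds hold.

Let $B$ be an open or closed ball with centre $x\in A$ and radius $r$. Take $x'$ within $\theta$ of $x$ and $q=\lfloor r/\theta\rfloor$. Then $B^-\subset B\subset B^+$, and every $y\in B^+\setminus B^-$ satisfies $|\,\|y-x\|-r|\le3\theta$. Therefore, for all $n$ and $l$,

$$\begin{aligned}\Big|\sum_{i\le n}\xi_iI_B(X_i)\Big|\le{}&\varepsilon\nu_n(B)+2\,\#\{i\le n:|\,\|X_i-x\|-r|<2^{-l}\}\\&+\frac C\varepsilon\big(\log(1/\alpha)+l+\log(2+r)\big).\end{aligned}\tag{15}$$

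Now fix $n,x,h$. Write $w=w_\varepsilon$, $z_i=\|x-X_i\|/h$ and $K_i=L(z_i)$. By (10),

$$\sum_{i\le n}\xi_iK_i=\int_0^1\sum_{i\le n}\xi_iI_{B_t}(X_i)\,dt.\tag{16}$$

Since $nw(2^{-n})\le D_\varepsilon(n)$, (14) shows that the levels $t<w(2^{-n})$ contribute at most $2D_\varepsilon(n)+\log(2/\alpha)$.

For the other levels let

$$j(t)=1+\#\{j\le n:w(2^{-j})>t\},\qquad\eta=2^{-j(t)}.$$

Then $w(\eta)\le t$. Apply (15) to $B_t$ with $l=j(t)+\lceil\log_2(1/h)\rceil$, and integrate in $t$. The first term gives at most $\varepsilon g_n(x,h)$. The third has the form required in (7), because

$$\int j(t)\,dt\le1+D_\varepsilon(n),\qquad\int_0^1\log(2+r_t)\,dt<\infty.$$

An index $i$ counted in the second term satisfies $|z_i-r_t|<\eta$. As $w(\eta)\le t$, we know that $L(u)>t$ implies $L(u+\eta)\ge(1-\varepsilon)L(u)$. If $K_i>t$, this gives
$$t\ge L(z_i+\eta)\ge(1-\varepsilon)K_i.$$
If $K_i\le t$, then $u=\max(z_i-\eta,0)$ has $L(u)>t$, so that
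$$K_i\ge L(u+\eta)\ge(1-\varepsilon)t.$$
In both cases $t$ lies in $[(1-\varepsilon)K_i,K_i/(1-\varepsilon)]$, an interval of length at most $3\varepsilon K_i$. The second term therefore gives at most $6\varepsilon g_n(x,h)$. Q.E.D.

The counterexamples rest on two lemmas. In both, $K$ is any Borel function with values in $[0,1]$, and $M_n\to\infty$ satisfies

$$n\sup_{x\in Q}EK((x-U)/h_n)\le CM_n.\tag{17}$$

We take $m=0$, and each $Y_i$ is a fair sign independent of $\mathcal G_{i-1}$ and $X_i$. We fix $\varepsilon\in(0,1/2]$ and put $\delta=\varepsilon/4$.

**LEMMA 3.** *Suppose that along a subsequence of $n$ there are a random point $Z\in Q$, whose conditional distribution given the sample is absolutely continuous, and a random partition $I_0,I_1,I_2$ of $\{1,\dots,n\}$. Put $K_i=K((Z-X_i)/h_n)$ and assume:*

*(i) given $Z$ and the partition, the observations in $I_0$ are independent and uniform on $Q\times\{-1,1\}$;*

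*(ii) $\sum_{I_1}(Y_i-\delta)K_i\ge cM_n$ with probability at least $1/2$;*

*(iii) $\sum_{I_2}K_i/M_n\to0$ in probability.*

*Then $\operatorname{ess\,sup}_Q|m_n|$ does not tend to $0$ in probability.*

*Proof.* Condition as in (i). By (17), $\sum_{I_0}K_i$ has mean and variance at most $CM_n$, while $\sum_{I_0}Y_iK_i$ has mean $0$ and variance at most $CM_n$. Put $G=\sum_{I_1}K_i$. By Chebyshev's inequality, with probability at least $1/2-o(1)$,

$$m_n(Z)\ge\frac{\delta G+cM_n/2}{G+3CM_n}\ge\min\Big(\delta,\frac c{6C}\Big).$$

Finally, $m_n(Z)\le\operatorname{ess\,sup}_Q|m_n|$ almost surely. Q.E.D.

A *separating system* with heights $y_1,\dots,y_J\in(0,1]$ consists of Borel sets $E(\sigma)$ of positive measure, indexed by $\sigma\in\{-1,1\}^J$, and points $p_j=p_j(\sigma_1,\dots,\sigma_{j-1})$, such that for $x\in E(\sigma)$,

$$K(x-p_j)\ge y_j\ \text{ if }\sigma_j=1,\qquad K(x-p_j)\le(1-\varepsilon)y_j\ \text{ if }\sigma_j=-1.$$

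Put $T=\sum_jy_j$, $\psi(1)=1-\delta$ and $\psi(-1)=-(1+\delta)(1-\varepsilon)$. Then $|\psi|\le1$, $E\psi(Y_1)\ge\delta$, and

$$(\sigma_j-\delta)K(x-p_j)\ge y_j\psi(\sigma_j),\qquad x\in E(\sigma).\tag{18}$$

**LEMMA 4.** *Suppose that for infinitely many $n$ there is a separating system with $J=\lceil n/4\rceil$, $T\ge cM_n$ and $h_nE(\sigma)\subset Q$ for all $\sigma$. Then statement (b) of Theorem 1 fails.*

*Proof.* Choose such integers $n_1<n_2<\cdots$ with $n_{k-1}\le n_k/4$ and $n_{k-1}=o(M_{n_k})$, where $n_0=0$. During the times $n_{k-1}<i\le n_k$, use the system belonging to $n=n_k$ as follows.

At each time toss a fair coin. At the $j$-th tail of this period, for $j\le J$, set $X_i=h_np_j(\sigma_1,\dots,\sigma_{j-1})$ and then $\sigma_j=Y_i$. At all other times draw $X_i$ uniformly from $Q$. Every $\mu_i$ dominates half the uniform distribution, so Condition 2 holds.

With probability tending to $1$ the period contains $J$ tails. If it does not, complete $\sigma$ with independent fair signs. Draw $Z$ uniformly from $h_nE(\sigma)$. Let $I_1$ consist of the times in this period at which a point $h_np_j$ was used, let $I_2=\{1,\dots,n_{k-1}\}$, and let $I_0$ be the rest.

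Conditions (i) and (iii) of Lemma 3 hold by construction. The sum $\sum_jy_j\psi(\sigma_j)$ has mean at least $\delta T$ and variance at most $T$. So (ii) follows from (18) and Chebyshev's inequality. Q.E.D.

*Proof of Theorem 1.* Assume (c). By Lemmas 1 and 2 and (12), $\limsup_n\sup_A|m_n-m|\le7\varepsilon$ with probability at least $1-\alpha$. As $\varepsilon$ and $\alpha$ are arbitrary, (a) follows. Clearly (a) implies (b). We show that (b) fails if any part of (c) does.

First suppose that $h_n\ge h_0>0$ along a subsequence. Let the $X_i$ be independent and uniform on $Q$. Let $Y_i=m(X_i)$, where $m$ is continuous, $0\le m\le1$, and $m=1$ near $0$. For $\|x\|\le u^*h_0/2$, the denominator in (1) is at least $\nu_n(S(0,u^*h_0/2))/2$, and the numerator is at most $\nu_n(\{m>0\})$. If the support of $m$ is small enough, then eventually $m_n\le1/2$ near $0$ along the subsequence.

Next suppose that $N_n\le C\log n$ along a subsequence. Keep the same design, let $m=0$, and use independent Laplace errors. Let $i^*$ maximize $|Y_i|$, so that $|Y_{i^*}|\ge\frac12\log n$ with probability tending to $1$. Draw $Z$ uniformly from $Q\cap S(X_{i^*},u^*h_n)$. By (11), $Eg_n(Z,h_n)\le1+CN_n$. Hence $g_n(Z,h_n)\le C'\log n$ with probability at least $3/4$. Given the design, $Z$ and all the $|Y_i|$, symmetry shows that the numerator at $Z$ has modulus at least $|Y_{i^*}|/2$ with probability at least $1/2$. Thus $|m_n(Z)|\ge1/(4C')$ with probability at least $3/8-o(1)$.

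Finally suppose that $\{h_n\}$ is admissible and that $D_\varepsilon(n)\ge cN_n$ infinitely often. Then $D_\varepsilon(\infty)=\infty$, so $w_\varepsilon(\eta)>0$ for all $\eta>0$. Fix $u_0\in(0,1]$ with $L(2u_0)\ge1-\varepsilon$. For large $n$ and $j\le J\le n$, put

$$l=\lceil3\log_2n\rceil,\qquad\eta_j=2^{-l-4j},$$

and choose $u_j$ such that

$$y_j=L(u_j)\ge w_\varepsilon(\eta_j)/2,\qquad L(u_j+\eta_j)<(1-\varepsilon)y_j.\tag{19}$$

Then $u_j+\eta_j>2u_0$, so $u_j\ge u_0$. Grouping the terms of (6) in fours gives

$$T\ge(D_\varepsilon(J)-l-3)/8.\tag{20}$$

We seek points $x(\sigma)$ in the interior of $Q$ and points $p_j$ with

$$\|x(\sigma)-p_j\|<u_j\ \text{ if }\sigma_j=1,\qquad\|x(\sigma)-p_j\|>u_j+\eta_j\ \text{ if }\sigma_j=-1.\tag{21}$$

Small balls $E(\sigma)\subset Q$ about the $x(\sigma)$ will then give a separating system.

Let $\kappa=u_0/(2n)$ and $\tau_j=\kappa\sum_{i\le j}\sigma_i3^{-i}$. For large $n$,

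$$\eta_j/2\le\kappa3^{-j}/2<\sigma_j(\tau_J-\tau_{j-1})\le\kappa/2<u_j.\tag{22}$$

So if $\|e\|=1$, then (21) holds with

$$x(\sigma)=\tau_Je,\qquad p_j=(\tau_{j-1}+u_j+\eta_j/2)e.$$

Take $J=\lceil n/4\rceil$. The terms of (6) are nonincreasing, so $D_\varepsilon(J)\ge D_\varepsilon(n)/4$. Since $l=o(N_n)$, (20) gives $T\ge cN_n$ infinitely often. Apply Lemma 4 with $M_n=N_n$. Q.E.D.

For an independent design the $p_j$ may not depend on $\sigma$. In three or more dimensions, a small change of norm makes this possible. The device of adding two parabolas comes from Naszódi and Taschuk (2010); here we need unequal radii and explicit margins.

**LEMMA 5.** *Let $d\ge3$, let $\|\cdot\|_0$ be a norm whose unit ball is a polytope, and let $0<\gamma\le1/4$ and $0<u_0\le1$. For all large $n$ the following holds. Given $J\le n$, numbers $u_j\ge u_0$ and $0<\eta_j\le n^{-3}9^{-j}$, there are a norm $\|\cdot\|$, points $x(\sigma)$ in the interior of $Q$, and points $p_j\ne0$ not depending on $\sigma$, which satisfy (21). Moreover, with $C$ depending only on $\|\cdot\|_0$,*

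$$\|\cdot\|_0\le\|\cdot\|\le(1+C\gamma)\|\cdot\|_0.$$

*Proof.* A facet of the polytope lies in a hyperplane $\{z=1\}$, where $z$ is a linear functional with $|z|\le\|\cdot\|_0$. Choose linearly independent $e_1,e_2,e_3$ such that $se_1+te_2+e_3$ belongs to this facet for $|s|,|t|\le1$. Write $(s,t,z)$ for $se_1+te_2+ze_3$, and extend $s$ and $t$ to linear functionals on $\mathbb R^d$. Then $\|(s,t,z)\|_0=z$ whenever $|s|,|t|\le z$.

Let $s_j=j/(2n)$. Let $\kappa$ and $\tau(\sigma)=\tau_J$ be as in (22), and set

$$x(\sigma)=(0,\tau(\sigma),-\gamma\tau(\sigma)^2),\qquad p_j=-u_j(s_j,0,1-\gamma s_j^2).$$

For large $n$ the $x(\sigma)$ are interior to $Q$. The first two coordinates of $x(\sigma)-p_j$ have modulus at most $u_j/2$, and the third lies in $[u_j/2,u_j)$. Hence

$$\|x(\sigma)-p_j\|_0<u_j\quad\text{for all }\sigma,j.\tag{23}$$

Fix $k$ and $\sigma'$ with $\sigma'_k=-1$. Define the linear functional

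$$F=z+2\gamma s_ks+2\gamma\tau(\sigma')t,$$

and let $R(j,\sigma)=F(x(\sigma)-p_j)/u_j$. Direct calculation gives

$$R(j,\sigma)=1+\gamma s_k^2-\gamma(s_j-s_k)^2+\frac\gamma{u_j}\Big(\tau(\sigma')^2-(\tau(\sigma)-\tau(\sigma'))^2\Big).$$

Thus $0<R(j,\sigma)\le2$, and $R^*=R(k,\sigma')\ge1$.

Suppose that $\sigma_j=1$. If $j=k$, then (22), applied at the first index where $\sigma$ and $\sigma'$ differ, gives $|\tau(\sigma)-\tau(\sigma')|\ge\kappa3^{-k}$. If $j\ne k$, then

$$R^*-R(j,\sigma)\ge\frac\gamma{4n^2}-\frac{\gamma\kappa^2}{4u_0}\ge\frac{3\gamma}{16n^2}.$$

In both cases, once $n>16/(\gamma u_0^2)$,

$$R^*-R(j,\sigma)\ge\gamma\kappa^29^{-k}/u_k>4\eta_k/u_k.$$

It follows that $F_{k,\sigma'}=(1+2\eta_k/u_k)F/R^*$ satisfies

$$F_{k,\sigma'}(x(\sigma')-p_k)=u_k+2\eta_k,\qquad0<F_{k,\sigma'}(x(\sigma)-p_j)<u_j\ \text{ whenever }\sigma_j=1.$$

Let $\|x\|$ be the maximum of $\|x\|_0$ and all the $|F_{k,\sigma'}(x)|$. The last display and (23) give (21). The comparison of norms follows from $|F|\le(1+C\gamma)\|\cdot\|_0$ and $2\eta_k/u_k\le\gamma$. Q.E.D.

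*Proof of Theorem 2.* (a) In the cases listed, balls cut at most $(2n)^C$ subsets from any $n$ points. For $\ell_p$ norms this is Lemma 2 of Devroye (1978a), and for $d=1$ it is clear. For $d=2$, the positive homothets of a convex body shatter no four points (Naszódi and Taschuk, 2010), so the bound follows from the Vapnik–Chervonenkis–Sauer lemma.

Condition on $X_1,\dots,X_n$ and apply the first bound of (13) to each such subset, with $H=C'\log n$ and $C'$ large. By (16), outside an event of probability $n^{-2}$,

$$\Big|\sum_{i\le n}\xi_iK((x-X_i)/h_n)\Big|\le\varepsilon g_n(x,h_n)+C'\varepsilon^{-1}\log n\quad\text{for all }x.$$

Lemma 1 and the Borel–Cantelli lemma give (3).

(b) Fix $c>0$. Let $\mu$ be the distribution of $X_1$, and let $F$ be its finite set of atoms of mass at least $c$. Each $z\in A$ has a radius $\rho_z>0$ with $\mu(S(z,2\rho_z)\setminus F)<c$. Cover $A$ by finitely many of the balls $S(z,\rho_z)$. For $x\in A\cap S(z,\rho_z)$, split the noise sum into three parts.

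The points in $F$ contribute $o(g_n(x,h_n))$ uniformly in $x$, by the strong law at each atom. The points outside $F\cup S(z,2\rho_z)$ contribute at most $L(\rho_z/h_n)\sum|\xi_i|=o(N_n)$. The remaining observations, if there are any, form an independent model satisfying (4), and eventually at most $cn$ of them occur by time $n$. Lemma 2 applies to them because it is uniform in the sample size.

Together with Lemma 1, this gives almost surely

$$\limsup_n\sup_A|m_n-m|\le7\varepsilon+\frac C{c_1\varepsilon}\limsup_n\frac{D_\varepsilon(cn)}{N_n},$$

where $C$ and $c_1$ do not depend on $c$. Let $c\to0$ and then $\varepsilon\to0$.

(c) If (9) fails, there are $\varepsilon$, an infinite set $\mathcal N$ of integers and integers $J_n=o(n)$ such that $D_\varepsilon(J_n)\ge cN_n$ on $\mathcal N$. For large $n\in\mathcal N$, choose $\eta_j,u_j,y_j$ as in (19) with $J=J_n$. These numbers do not depend on the norm, and $T\ge cN_n$ by (20).

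Let $\mathcal U_n$ be the set of norms for which (21) can be achieved with $x(\sigma)$ interior to $Q$ and with $p_j\ne0$ not depending on $\sigma$. It is open. Polytope norms are dense, so Lemma 5 shows that the union of the $\mathcal U_n$ over any tail of $\mathcal N$ is dense. Thus every norm outside a meagre set belongs to infinitely many $\mathcal U_n$. Fix such a norm.

For these $n$, (21) persists when $x(\sigma)$ ranges over a small closed ball $E(\sigma)\subset Q$ and $p_j$ over a small closed ball $P_j$ not containing $0$. Put $\pi_0=\delta/4$. Let $\lambda_n$ be the sum of $J_n$ components, the $j$-th being uniform on $h_nP_j$ with mass $\pi_0/n$. Its total mass $|\lambda_n|$ tends to $0$.

We can therefore choose $n_1<n_2<\cdots$ inductively so that

$$\sum_k|\lambda_{n_k}|\le1/2,\qquad n_k\sum_{k'>k}|\lambda_{n_{k'}}|\to0,$$

and

$$n_kK((x-y)/h_{n_k})\le N_{n_k}/k$$

for all $x\in h_{n_k}Q$ and all $y$ in the supports of the earlier $\lambda_{n_{k'}}$. The last requirement can be met by (12), since those supports are compact and avoid $0$.

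Let $\mu$ be $\sum_k\lambda_{n_k}$ plus the multiple of the uniform distribution on $Q$ that makes it a probability measure. Attach independent fair signs, and record the component from which each observation is drawn.

At $n=n_k$, let $I_0$ index the draws from the uniform part, $I_1$ the draws from $\lambda_n$, and $I_2$ the rest. Put $\sigma_j=-1$ if some draw from component $j$ of $\lambda_n$ has response $-1$, and $\sigma_j=1$ otherwise. Draw $Z$ uniformly from $h_nE(\sigma)$. Conditions (i) and (iii) of Lemma 3 hold with $M_n=N_n$.

To check (ii), let $i\in I_1$ come from component $j=j(i)$. If $Y_i=\sigma_j$, then $(Y_i-\delta)K_i\ge y_j\psi(Y_i)$ as in (18). Otherwise $Y_i=1$, and $(Y_i-\delta)K_i\ge0\ge y_j\psi(Y_i)-y_j$. The number of indices of the second kind is at most the number $V_j$ of pairs of draws from component $j$ with opposite responses. Hence

$$\sum_{I_1}(Y_i-\delta)K_i\ge\sum_{I_1}y_{j(i)}\psi(Y_i)-\sum_jy_jV_j.$$

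The first sum on the right consists of $n$ independent terms, counting zero for $i\notin I_1$. It has mean at least $\pi_0\delta T$ and variance at most $\pi_0T$. So it exceeds $\pi_0\delta T/2$ with probability tending to $1$. Since $EV_j\le\pi_0^2/4$, the second sum exceeds $\pi_0\delta T/4$ with probability at most $1/4$. This proves (ii), and Lemma 3 applies. Q.E.D.

*Proof of the Corollary.* Admissibility is necessary in both settings, since the first two counterexamples in the proof of Theorem 1 are independent models. For admissible bandwidths, (8) is sufficient in both. If $\limsup D_\varepsilon(n)/N_n=\infty$, then both (8) and (9) fail, because $D_\varepsilon(cn)\ge\lfloor cn\rfloor D_\varepsilon(n)/n$ for $c\le1$.

The function $v$ is continuous, positive and nondecreasing, with $v(0+)=0$. So every positive sequence that is $o(n)$ is eventually equal to $N_n$ for some $h_n\to0$.

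(i) If $L$ is continuous, it is uniformly continuous. Then

$$\Delta_n=\log n+\sum_{j\le n}\omega(2^{-j})=o(n),$$

and $N_n=(n\Delta_n)^{1/2}$ gives admissible bandwidths satisfying (8). If $L$ jumps at $z>0$, then for small $\varepsilon$ we have $w_\varepsilon(\eta)\ge L(z-)>0$ for all $\eta>0$. Thus $D_\varepsilon(n)\ge cn$, whereas $N_n=o(n)$.

(ii) Sufficiency is immediate. If $D_\varepsilon(n)/\log n\to\infty$ along a subsequence, take $N_n=(D_\varepsilon(n)\log n)^{1/2}$ there and $N_n=n^{1/2}$ elsewhere. These bandwidths are admissible, and $\limsup D_\varepsilon(n)/N_n=\infty$. Q.E.D.

*Proof of Theorem 3.* The restriction of $K$ to its Lebesgue points is not uniformly continuous, for otherwise it would extend to a uniformly continuous version of $K$. Passing to a subsequence of offending pairs, we find $y\in(0,1]$ and $\varepsilon\in(0,1/2]$ such that

$$P^+=\{K\ge y\},\qquad P^-=\{K\le(1-\varepsilon)y\}$$

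have density points $z^+$ and $z^-$ arbitrarily close to each other.

Let $E$ have positive measure. By Steinhaus's theorem, the differences of density points of $E$ fill a neighbourhood of $0$. So we can choose $z^\pm$ and density points $x^\pm$ of $E$ with $x^+-x^-=z^+-z^-$. Put $p=x^+-z^+=x^--z^-$. The sets $E\cap(p+P^\pm)$ have density $1$ at $x^\pm$, so both have positive measure.

Start from $E=h_n^{-1}Q$ and repeat this splitting to depth $J=\lceil n/4\rceil$. The result is a separating system with all heights equal to $y$. Apply Lemma 4 with $M_n=n$. Q.E.D.

*Proof of Theorem 4.* The set $A^*$ is compact, and we may suppose it is not empty. Fix a dyadic $h$ and cover $A^*$ by finitely many balls of radius $u^*h/2$ centred in $A^*$. Each is visited infinitely often, so $\inf_{A^*}g_n(x,h)\to\infty$. Hence $\sup_{A^*}H_n\to0$, and eventually $g_n(x,H_n(x))\ge1/H_n(x)$ on $A^*$.

The noiseless error tends to $0$ uniformly, because $m$ is continuous and $L$ has bounded support. On the event of Lemma 2, the noise eventually contributes at most

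$$7\varepsilon+\frac C\varepsilon H_n(x)\Big(\log\frac2{\alpha H_n(x)}+D_\varepsilon(\infty)\Big).$$

This tends to $7\varepsilon$ uniformly on $A^*$. Let $\alpha$ and $\varepsilon$ tend to $0$. Q.E.D.

*Proof of Note 2.* Define $\tau_j$ as before (22), but with a fixed $\kappa>0$ so small that $\kappa e\in Q$. At each time toss a fair coin. On heads draw a uniform point of $Q$. At the $j$-th tail use the point $\tau_{j-1}e$, and call its response $\sigma_j$. All responses are fair signs. Put $\tau=\lim\tau_j$.

We have $\tau_{j-1}<\tau$ if $\sigma_j=1$, and $\tau_{j-1}>\tau$ otherwise. So, among these points, the ball $S((\tau-n^{-3})e,n^{-3})$ contains none with response $-1$ and all but $O(\log n)$ of those with response $1$. Almost surely there are $n/4+o(n)$ of the latter by time $n$.

Since $\tau$ is independent of the uniform points, the ball contains one of those drawn by time $n$ with probability $O(n^{-2})$. By the Borel–Cantelli lemma, eventually the $\lfloor n/5\rfloor$ nearest neighbours of its centre all have response $1$. The sample points outside the ball are strictly farther from the centre than those inside, so the same holds on a neighbourhood of the centre. Q.E.D.

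## RÉSUMÉ

Pour des noyaux radiaux décroissants, une régression continue et bornée, des erreurs sous-exponentielles et une minoration de la probabilité des boules, on détermine les noyaux et les fenêtres qui rendent l'estimateur de Nadaraya–Watson uniformément convergent pour tout plan séquentiel. Le critère fait intervenir des sommes de Dini du noyau. En dimension au moins trois, un critère presque identique régit la convergence pour toutes les normes lorsque les observations sont indépendantes et de même loi.

## REFERENCES

Bettinger, J., Portier, F., and Saumard, A. (2025). On the pointwise and sup-norm errors for local regression estimators. arXiv:2507.07132.

Collomb, G. (1979). Conditions nécessaires et suffisantes de convergence uniforme d'un estimateur de la régression, estimation des dérivées de la régression. *C. R. Acad. Sci. Paris Sér. A*, 288, 161–163.

Devroye, L.P. (1978a). The uniform convergence of the Nadaraya–Watson regression function estimate. *Canad. J. Statist.*, 6, 179–191.

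Devroye, L.P. (1978b). The uniform convergence of nearest neighbor regression function estimators and their application in optimization. *IEEE Trans. Inform. Theory*, 24, 142–151.

Domingues, O.D., Ménard, P., Pirotta, M., Kaufmann, E., and Valko, M. (2021). Kernel-based reinforcement learning: a finite-time analysis. *Proc. 38th International Conference on Machine Learning*.

Einmahl, U., and Mason, D.M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.*, 33, 1380–1403.

Kulkarni, S.R., Posner, S.E., and Sandilya, S. (2002). Data-dependent $k_n$-NN and kernel estimators consistent for arbitrary processes. *IEEE Trans. Inform. Theory*, 48, 2785–2788.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 285–318.

Nadaraya, E.A. (1964). On estimating regression. *Theor. Probability Appl.*, 9, 141–142.

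Naszódi, M., and Taschuk, S. (2010). On the transversal number and VC-dimension of families of positive homothets of a convex body. *Discrete Math.*, 310, 77–82.

Qian, W., and Yang, Y. (2016). Kernel estimation and model combination in a bandit problem with covariates. *J. Mach. Learn. Res.*, 17(149), 1–37.

Rakhlin, A., Sridharan, K., and Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields*, 161, 111–153.

Wang, Q., and Chan, N. (2014). Uniform convergence rates for a class of martingales with application in non-linear cointegrating regression. *Bernoulli*, 20, 207–230.

Watson, G.S. (1964). Smooth regression analysis. *Sankhyā Ser. A*, 26, 359–372.
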